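# Pac-Learnability of Acyclic Conjunctive Queries over a Fixed Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acyclic conjunctive queries are known to be pac-learnable over databases with unary predicates, and cryptographically hard to predict over one database with ternary predicates. In this paper, we determine exactly over which fixed databases they are pac-learnable, where a query may compare a variable with a constant. Assuming RP ≠ NP, we show that they are pac-learnable over a database $B$ if and only if *every* conjunctive query is equivalent over $B$ to an acyclic one. This condition is decidable. When it fails, learning is hard even for constant-free targets and a fixed error bound. We also determine when hypotheses of bounded treewidth suffice. The dichotomy holds for each of Fagin's four degrees of acyclicity, and the set of databases that admit learning grows strictly from Berge- through $\gamma$- and $\beta$- to $\alpha$-acyclicity.

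*Key words:* acyclic conjunctive query, pac-learning, dichotomy, degree of acyclicity, treewidth

## 1 Introduction

In inductive logic programming, a conjunctive query is learned from tuples that are labeled according to whether they belong to its answer over a background database [10,14]. Acyclicity is an attractive restriction on hypotheses, because it makes both evaluation and subsumption efficient [18,24].

Hirata [19] has studied the learnability of acyclic conjunctive queries. He has shown that they are pac-learnable if all predicates are unary, and as hard to predict as DNF formulas if binary predicates are allowed. He has also given a database over which they are not predictable under cryptographic assumptions, and has asked how learnability depends on the degrees of acyclicity of Fagin [16].

Two later lines of research are closest to ours. First, ten Cate *et al.* [7] have shown that no class containing the path queries is pac-learnable unless RP = NP. Their databases are part of the examples and grow with the instance of the reduction. Second, for a fixed database and *unrestricted* conjunctive queries, work starting with Dalmau [11] has led to the dichotomy of Idziak *et al.* [20] and Chen and Valeriote [9]. Such queries are learnable with improper hypotheses if the database has the algebraic property called *few subpowers*, and are cryptographically unpredictable otherwise. Neither line tells when an acyclic hypothesis can be found over a given database.

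In this paper, we ask *over which databases acyclic conjunctive queries are pac-learnable*. Assuming RP ≠ NP, the answer is that they are pac-learnable exactly when acyclicity costs no expressive power. In that case, a maximum spanning tree yields a learner. Over every other database, it is NP-hard even to reach some fixed error bound. This includes databases, such as the order on two elements, over which prediction is easy.

We also consider more liberal hypotheses. Queries of some bounded treewidth suffice as hypotheses exactly when queries of some bounded treewidth express all conjunctive queries over the database. Otherwise, Berge-acyclic targets cannot be learned by hypotheses of any constant treewidth.

As for the degrees of acyclicity, we show that each of the three steps in Fagin's hierarchy changes pac-learnability over some database. The change is always in the same direction: the larger class is the learnable one.

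Our queries differ from those of [19] in that they may contain selections $x=c$, as is usual in database theory. The hardness results hold with or without selections. Remark 14 describes the one case left open if hypotheses may not use them.

Several ingredients are known. The passage from a hard fitting problem to hardness of learning is due to Pitt and Valiant [22]. Cutting a tree decomposition and recombining solutions is a standard lower bound method (see [1]). Learning by the least concept that contains the positive examples goes back to [21,23], and Dechter [12] has used maximum spanning trees to decompose relations. Conditions (T1) and (T2) below are related to the arithmetical algebras, whose subpowers are counted in [4].

## 2 Preliminaries

A *database* $B$ is a finite set of ground atoms. Throughout, $B$ is fixed, $D$ is its set of constants, and $d=|D|\ge 2$. A *conjunctive query* is a clause

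$$C = q(x_1,\dots,x_n)\leftarrow A_1,\dots,A_m \qquad (n\ge 1,\ m\ge 0).$$

Each $A_i$ is either an atom with a predicate of $B$ and variables as arguments, or a *selection* $y=c$ with $c\in D$. We regard a selection as an atom with one variable, and call a query without selections *constant-free*. The head variables need not be distinct and need not occur in the body.

The query $C$ *defines* the relation of all tuples $(x_1\theta,\dots,x_n\theta)$ such that $\theta$ maps the variables to $D$ and makes the body true in $B$. Two queries are *equivalent over $B$* if they define the same relation.

The hypergraph of $C$ has the variables as vertices and the variable sets of the body atoms as edges. It is *$\alpha$-acyclic*, or simply *acyclic*, if it has a *join tree*, that is, a tree on its edges in which the edges containing any given vertex are connected [3].

A *Berge-cycle* is a sequence $(S_1,v_1,\dots,S_m,v_m)$ of $m\ge2$ distinct edges and distinct vertices with $v_i\in S_i\cap S_{i+1}$, where $S_{m+1}=S_1$. It is a *$\gamma$-cycle* if $m\ge3$ and, for every $i<m$, the vertex $v_i$ lies in no other edge of the sequence. It is a *$\beta$-cycle* if this also holds for $i=m$. Excluding these cycles defines Berge-, $\gamma$- and $\beta$-acyclicity. Each of the *degrees* Berge, $\gamma$, $\beta$, $\alpha$ implies the next [16].

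For a degree $\tau$, let $\mathsf{ACQ}_\tau$ be the set of $\tau$-acyclic queries, and let $\Gamma_\tau$ be the set of relations they define over $B$. Let $\Gamma_*$ be the set of relations defined by arbitrary conjunctive queries.

The *graph* of a query joins two variables if they occur in a common body atom. Let $\mathsf{TW}_k$ be the set of queries whose graph has treewidth at most $k$. If all predicates have arity at most $j$, then $\mathsf{ACQ}_\alpha\subseteq\mathsf{TW}_{j-1}$. The queries of each class $\mathsf{ACQ}_\tau$ and $\mathsf{TW}_k$ can be recognized and evaluated in polynomial time [6,8,16].

From now on, $\Gamma$ denotes one of the four sets $\Gamma_\tau$ or the set $\Gamma_*$.

**Lemma 1** *The set $\Gamma$ contains $D$, $\emptyset$, all singletons, and every relation defined by a query with one body atom. It is closed under permuting, repeating and projecting away coordinates, and under the conjunction of two relations that share at most one coordinate.*

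**PROOF.** Changing the head does not affect acyclicity, so only the last claim needs an argument. Glue two hypergraphs at no more than one vertex. Every Berge-cycle of the result lies in one of the two parts. Furthermore, two join trees can be linked, at edges containing the shared vertex if both parts have such edges. □

In particular, within $\Gamma$ we may fix a coordinate to a constant, restrict it to a unary member of $\Gamma$, and compose binary relations. Every subset of $D$ has a least superset in $\Gamma$.

**Definition 2** A set $L$ of queries is *complete over $B$* if every conjunctive query is equivalent over $B$ to a member of $L$.

A query is an intersection of one-atom relations, followed by a change of head. Hence, $\mathsf{ACQ}_\tau$ is complete over $B$ iff $\Gamma_\tau$ is closed under intersection.

**Definition 3** The set $\Gamma$ is *tame* if it satisfies the following conditions.

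- **(T1)** A tuple belongs to $R\in\Gamma$ whenever each of its projections onto at most two coordinates belongs to the corresponding projection of $R$.
- **(T2)** If a binary relation in $\Gamma$ contains $(a,b)$, $(a',b)$ and $(a,b')$, then it contains $(a',b')$.
- **(T3)** Any two members of $\Gamma$ that are equivalence relations on the same subset of $D$ are comparable under inclusion.

**Example 4** *Let $B_\le=\{le(0,0),le(0,1),le(1,1)\}$. Since $le(1,0)$ is missing, (T2) fails over $B_\le$ for every degree.*

## 3 Models of Learnability

An *example* of an $n$-ary query is a tuple of $D^n$, labeled according to whether it belongs to the relation that the query defines. This is the setting of simple instances in [10,19].

**Definition 5** Let $L$ and $L'$ be sets of queries. We say that $L[B]$ is *pac-learnable by $L'$* if there exists a randomized algorithm with the following behavior. It receives $n$, a size bound $s$, numbers $\varepsilon,\delta>0$, and examples of an $n$-ary query in $L$ of size at most $s$, drawn independently from an arbitrary distribution. In time polynomial in $n$, $s$, $1/\varepsilon$ and $1/\delta$, it outputs a query in $L'$ whose error is at most $\varepsilon$ with probability at least $1-\delta$. If $L'=L$, we say that $L[B]$ is *pac-learnable*.

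We will use three known results.

**Theorem 6** *The following statements hold:*

1. **(Blumer et al. [5])** *Let $\mathcal H$ be a finite set of hypotheses. With probability at least $1-\delta$, every member of $\mathcal H$ consistent with $\lceil\varepsilon^{-1}\ln(|\mathcal H|/\delta)\rceil$ random examples has error at most $\varepsilon$.*
2. **(Arora et al. [2])** *For some $\eta>0$, given a CNF formula with three distinct variables in each clause, it is NP-hard to distinguish whether it is satisfiable or every assignment falsifies more than an $\eta$ fraction of its clauses.*
3. **(Erdős [15])** *For every $w$, there exists $K$ such that every coloring of $\{1,\dots,K\}^3$ with $w$ colors is constant on some product of three two-element sets.*

## 4 Learning-Hardness of Acyclic Conjunctive Queries

In this section, we show that a learner can be forced to choose between two acyclic relations, and we use such choices as truth values. The difficulty is that a hypothesis may link the gadgets for different choices in arbitrary ways. Two lemmas control this.

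We say that a set $A$ *balances* a set $X$ if $|X|/3\le|A\cap X|\le2|X|/3$. Given sets $A_1,A_2,A_3$ of coordinates, a *cell* is a maximal set of coordinates that belong to exactly the same sets $A_i$.

**Lemma 7** *Let $H\subseteq D^n$ be defined by a query in $\mathsf{TW}_k$. Then, there exists a family $\mathcal A$ of sets of coordinates with the following properties.*

1. *Every set of at least two coordinates is balanced by some member of $\mathcal A$.*
2. *For all $A_1,A_2,A_3\in\mathcal A$, the tuples of $H$ can be colored with $d^{3k+3}$ colors so that the following holds for each color. If a tuple $u$ agrees on every cell with some tuple of that color, then $u\in H$.*

**PROOF.** Take a tree decomposition of width at most $k$. By duplicating bags, we may assume that the tree has degree at most 3 and that each head position has its own leaf, whose bag contains the variable in that position. For each tree edge, put into $\mathcal A$ the set of positions on one of its sides.

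Suppose that $|X|\ge2$ and no member of $\mathcal A$ balances $X$. Orient each edge toward the side holding more than $2|X|/3$ positions of $X$, and take a sink. It is not a leaf, since a leaf holds at most one position. Then its at most three branches cover $X$, while each holds fewer than $|X|/3$ positions. This contradiction proves (1).

For (2), fix a satisfying substitution for each tuple of $H$. Consider the tree edges corresponding to $A_1,A_2,A_3$. Let $Y$ be the set of variables that lie in both end bags of one of these edges, so $|Y|\le3k+3$. Color a tuple by the restriction of its substitution to $Y$.

Deleting these edges splits the tree into subtrees, and the positions in each subtree lie in one cell. On each subtree, use the substitution of a tuple of the given color that agrees with $u$ on those positions. A variable occurring in two subtrees belongs to $Y$, so the substitutions are compatible. Every atom lies within one bag, so their union satisfies the body. Hence, $u\in H$. □

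For tuples $t,t'$, let $[t,t']_A$ be the tuple that agrees with $t$ on $A$ and with $t'$ elsewhere. A *$K$-conflict* consists of two relations $R_0,R_1\in\Gamma$ of the same arity and a set $X$ of at least two coordinates, with the following property. For every $A$ that balances $X$, there exist $s\in\{0,1\}$ and $t_1,\dots,t_K\in R_0\cap R_1$ such that

$$[t_i,t_j]_A\notin R_s\quad\text{for all } i\ne j.$$

**Lemma 8** *If $\Gamma$ is not tame, then it has a $K$-conflict for every $K\ge2$.*

**PROOF.** Let $X$ be the vertex set of the $6K\times6K$ grid, and let $A$ balance $X$. Call a row or column *split* if it meets both $A$ and its complement.

If no row is contained in $A$, then all rows meeting $A$ are split, and there are at least $2K$ of them. The case where no row is disjoint from $A$ is symmetric. In the remaining case, every column is split. Hence, there are $K$ pairwise nonadjacent split rows, or $K$ such columns.

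We will obtain $R_0$ by placing constraints on the horizontal edges, and $R_1$ by placing them on the vertical edges. Both belong to $\Gamma$ by Lemma 1. We treat split rows, with $s=0$. Split columns are treated in the same way, with $s=1$. In the $i$-th chosen row, fix a horizontal edge $e_i$ with exactly one end in $A$.

*Suppose that (T3) fails*, for equivalence relations $\rho_0$ and $\rho_1$. Place $\rho_0$ on the horizontal edges and $\rho_1$ on the vertical edges. Choose $(a,b)\in\rho_1\setminus\rho_0$. Let $t_i$ be $b$ on the $i$-th chosen row and $a$ elsewhere. Then $t_i\in R_0\cap R_1$, and $[t_i,t_j]_A$ violates $\rho_0$ on $e_i$.

*Suppose that (T1) or (T2) fails.* We claim that there exist a ternary $T\in\Gamma$ and constants such that

$$(a,b,c'),\ (a',b,c),\ (a,b',c)\in T,\qquad \{(a,b,c),(a',b',c)\}\not\subseteq T. \tag{$*$}$$

If (T2) fails for $R$, take $T=R\times D$ and $c=c'$. If (T1) fails for $R$ and a tuple $u$, take a minimal set $I$ of coordinates such that $u|_I$ is not in the projection of $R$ onto $I$. Then $|I|\ge3$. Obtain $T$ from this projection by fixing all but three coordinates to their values in $u$, and let $(a,b,c)$ be the three remaining values. Then $(a,b,c)\notin T$, and the minimality of $I$ supplies $a'$, $b'$ and $c'$.

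Color the grid properly in black and white. For each grid edge $e$, with black end $x$ and white end $y$, add a new coordinate $z_e$ and place the constraint $T(x,y,z_e)$ on $e$. Both $R_0$ and $R_1$ are regarded as relations on all the coordinates.

To define $t_i$, *mark* the end of $e_i$ inside $A$ and, for each $l\ne i$, the end of $e_l$ outside $A$. Assign values as follows.

- A black vertex receives $a'$ if it is marked, and $a$ otherwise.
- A white vertex receives $b'$ if it is marked, and $b$ otherwise.
- The coordinate $z_e$ receives $c$ if $e$ has a marked end, and $c'$ otherwise.

Since the chosen rows are nonadjacent, no edge has two marked ends. Thus $t_i\in R_0\cap R_1$. For $i\ne j$, the tuple $[t_i,t_j]_A$ has the values $(a',b',c)$ on $e_i$ and $(a,b,c)$ on $e_j$. By $(*)$, it is not in $R_0$. □

**Theorem 9** *Let $L$ be the set of constant-free $\tau$-acyclic queries. Unless RP = NP, the following statements hold:*

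1. *If $\Gamma_\tau$ is not tame, then $L[B]$ is not pac-learnable by $\mathsf{TW}_k$ for any $k$.*
2. *If $\mathsf{ACQ}_\tau$ is not complete over $B$, then $L[B]$ is not pac-learnable by $\mathsf{ACQ}_\tau$.*

*Both hold even for $\delta=1/2$ and a fixed $\varepsilon>0$, which depends only on $B$, $\tau$ and $k$.*

**PROOF.** Acyclic queries over $B$ have bounded treewidth. Hence, (2) follows from (1) if $\Gamma_\tau$ is not tame, and we assume tameness in (2).

First, choose two relations $R_0,R_1\in\Gamma_\tau$ of some arity $r$, and put $P=R_0\cap R_1$. For (1), take a $K$-conflict, where $K$ is given by Theorem 6(3) for $d^{3k+3}$ colors. For (2), take relations with $P\notin\Gamma_\tau$. In both cases $P\ne\emptyset$. Fix $p\in P$.

Let $F$ be a formula as in Theorem 6(2), over variables $v_1,\dots,v_N$. Our examples are tuples $(u_1,\dots,u_N)$ of $N$ *blocks* $u_i\in D^r$. Write a clause of $F$ as $\kappa=\bigvee_{i\in I}(v_i=s_i)$, where $|I|=3$. Its sample $S_\kappa$ consists of the following tuples, all of which have $u_i=p$ for $i\notin I$:

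- as positive examples, those with $u_i\in P$ for all $i\in I$;
- as negative examples, those with $u_i\notin R_{s_i}$ for all $i\in I$.

Then $|S_\kappa|\le d^{3r}$, and no tuple receives two different labels. If an assignment $(v_1,\dots,v_N)$ satisfies $F$, then $R_{v_1}\times\dots\times R_{v_N}$ labels all examples correctly. This relation is defined by a $\tau$-acyclic query with $O(N)$ atoms.

*Claim. For every relation $H\subseteq D^{rN}$ defined by a permitted hypothesis, some assignment satisfies all clauses $\kappa$ such that $H$ labels $S_\kappa$ correctly.*

*Proof of the claim for (1).* Take $\mathcal A$ from Lemma 7. For each block $i$, choose $A_i\in\mathcal A$ that balances the copy of $X$ in that block. The conflict supplies a value $s$ and $K$ tuples of $P$. Set $v_i=1-s$.

Suppose that $H$ labels $S_\kappa$ correctly but $\kappa$ is false. Then, for each $i\in I$, the value supplied for block $i$ is $s_i$. The supplied tuples of these three blocks give $K^3$ positive examples, all in $H$. Color them by Lemma 7(2), using the sets $A_i$ with $i\in I$. By the choice of $K$, each of the three blocks has two supplied tuples $t_i,t_i'$ such that all eight resulting examples have the same color.

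Let $u$ have block $[t_i,t_i']_{A_i}$ for $i\in I$, and block $p$ elsewhere. Each cell is contained in or disjoint from each $A_i$, so on each cell $u$ agrees with one of the eight examples. Hence, $u\in H$. But $u$ is a negative example in $S_\kappa$, which is a contradiction.

*Proof of the claim for (2).* For a coordinate $x$ of a block, let $P_x$ be the projection of $P$ onto $x$, and let $U_x$ be its least superset in $\Gamma_\tau$. Put $U=\prod_xU_x$ and

$$H_i=\{u\in U\mid (p,\dots,p,u,p,\dots,p)\in H\},$$

where $u$ stands in block $i$. Since $H_i\in\Gamma_\tau$, we have $H_i\ne P$. If $P\subseteq H_i$, then $H_i\not\subseteq R_s$ for some $s$, and we set $v_i=1-s$. Otherwise, we choose $v_i$ arbitrarily.

Suppose that $H$ labels $S_\kappa$ correctly, so that $P\subseteq H_i$ for $i\in I$. Obtain $G\in\Gamma_\tau$ from $H$ by fixing the blocks outside $I$ to $p$ and restricting the other blocks to $U$. Then $P^3\subseteq G\subseteq U^3$.

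Let $G_{xy}$ be the projection of $G$ onto coordinates $x,y$ of different blocks. For $a\in P_x$, the set $\{b\mid(a,b)\in G_{xy}\}$ belongs to $\Gamma_\tau$ and contains $P_y$, so it equals $U_y$. Thus $P_x\times U_y\subseteq G_{xy}$. Repeating the argument with $b\in U_y$ fixed gives $G_{xy}=U_x\times U_y$.

By (T1), it follows that $\prod_{i\in I}H_i\subseteq G$. If $\kappa$ were false, we could choose $u_i\in H_i\setminus R_{s_i}$ for all $i\in I$ and obtain a negative example in $H$. This proves the claim.

Next, we remove selections from the target. Fix queries $C_0,C_1$ for $R_0,R_1$. For each selection $y=c$ in $C_s$, add to every block a coordinate that has the value $c$ in all examples. In $C_s$, delete the selection and put $y$ into this head position. In $C_{1-s}$, put a fresh variable there. The target for a satisfiable $F$ now belongs to $L$. Conversely, fixing the new coordinates turns any permitted hypothesis for the padded examples into one for the original examples. So the claim still applies.

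Finally, draw an example by choosing $\kappa$ uniformly and then choosing uniformly from $S_\kappa$. Put $\varepsilon=\eta d^{-3r}$. Run the supposed learner within its time bound, and accept iff it outputs a permitted hypothesis with error at most $\varepsilon$. This can be checked in polynomial time. If $F$ is satisfiable, we accept with probability at least $1/2$. If every assignment falsifies more than an $\eta$ fraction of the clauses, then every permitted hypothesis has error greater than $\varepsilon$ by the claim, and we reject. Hence, RP = NP. □

## 5 Pac-Learnability of Acyclic Conjunctive Queries

In this section, we show that Theorem 9 covers all the hard cases.

**Lemma 10** *Suppose that $\Gamma$ is tame. From a set $E\subseteq D^n$, we can compute in polynomial time a query $C_E$ with the following properties.*

1. *The relation defined by $C_E$ contains $E$, and is contained in every $R\in\Gamma$ with $E\subseteq R$.*
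2. *The treewidth of $C_E$ is bounded by a constant, and only $2^{O(n\log(n+1))}$ queries arise for each $n$.*
3. *If $\Gamma=\Gamma_\tau$ contains all unary members of $\Gamma_*$, then $C_E$ is $\tau$-acyclic.*

**PROOF.** If $E=\emptyset$, use two contradictory selections. Otherwise, let $U_i$ and $W_i$ be the least supersets of the $i$-th projection of $E$ in $\Gamma$ and in $\Gamma_*$, respectively. Then $W_i\subseteq U_i$.

For $i\ne j$, call $G\in\Gamma$ an *$(i,j)$-candidate* if $G\subseteq U_i\times U_j$ and $G$ contains the projection of $E$ onto $(i,j)$. For example, $U_i\times U_j$ is a candidate. By minimality, the two projections of a candidate $G$ are $U_i$ and $U_j$. By (T2),

$$G=(X_1\times Y_1)\cup\dots\cup(X_m\times Y_m)$$

for a partition $X_1,\dots,X_m$ of $U_i$ and a partition $Y_1,\dots,Y_m$ of $U_j$. Call $m$ the *rank* of $G$, and write $G(a)=\{b\mid(a,b)\in G\}$.

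The equivalence relations of these two partitions are compositions of $G$ and its converse, so they belong to $\Gamma$. By (T3), we obtain the following fact.

(†) If two candidates involve the same coordinate $j$, and the first has rank at least that of the second, then its partition of $U_j$ refines that of the second.

The composition of an $(i,l)$-candidate $G$ and an $(l,j)$-candidate $G'$ is an $(i,j)$-candidate, and its rank is the smaller of the two ranks. Indeed, by symmetry suppose that $G$ has rank at least that of $G'$. By (†), each $G(a)$ lies within one class of the partition of $U_l$ given by $G'$. The composition therefore has the same partition of $U_j$ as $G'$.

For each pair $i<j$, choose a candidate $F_{ij}$ of maximum rank. Take a maximum spanning tree $\mathcal T$ on $\{1,\dots,n\}$ with these ranks as weights, and let $C_E$ express

$$\bigwedge_{i}W_i(x_i)\ \wedge\bigwedge_{ij\in\mathcal T}F_{ij}(x_i,x_j).$$

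There are only finitely many unary and binary relations on $D$. We fix in advance a query for each definable one, $\tau$-acyclic whenever possible, and build $C_E$ by gluing copies of these queries at single variables. This gives (2), (3) and the time bound.

Clearly, all tuples of $E$ satisfy $C_E$. Let $u$ satisfy $C_E$. We have $u_i\in U_i$ for all $i$, so by (T1) it remains to show that $(u_i,u_j)\in G$ for every $(i,j)$-candidate $G$.

Let $F$ be the composition of the chosen relations, or their converses, along the path from $i$ to $j$ in $\mathcal T$. Then $u_j\in F(u_i)$. Every edge of this path has weight at least that of $ij$, so the rank of $F$ is at least the rank of $G$. The set

$$\{a\mid F(a)\cap G(a)\ne\emptyset\}$$

belongs to $\Gamma_*$ and contains the $i$-th projection of $E$. Hence, it contains $W_i$, and in particular $u_i$. Thus $F(u_i)$ meets $G(u_i)$, and (†) gives $F(u_i)\subseteq G(u_i)$. Therefore $(u_i,u_j)\in G$. □

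**Theorem 11** *The following statements hold:*

1. *$\Gamma$ is tame iff $\mathsf{TW}_k$ is complete over $B$ for some $k$. In particular, tameness does not depend on the choice of $\Gamma$.*
2. *$\mathsf{ACQ}_\tau$ is complete over $B$ iff $\Gamma_\tau$ is tame and contains all unary members of $\Gamma_*$.*
3. *Given $B$, both tameness and the completeness of $\mathsf{ACQ}_\alpha$ are decidable.*

**PROOF.** Suppose that $\Gamma$ is tame. Given a query, let $E$ be the set of satisfying substitutions of its body. Each atom defines a member of $\Gamma$ on all the variables, and $E$ is the intersection of these relations. By Lemma 10(1), $C_E$ defines exactly $E$. Changing its head gives an equivalent query. This query has bounded treewidth, and is $\tau$-acyclic under the condition in (2).

Conversely, suppose that $\mathsf{TW}_k$ is complete but $\Gamma$ is not tame. Take a $K$-conflict with $K>d^{3k+3}$. Apply Lemma 7 to $R_0\cap R_1$, with $A_1=A_2=A_3=A$ balancing $X$. Two of the supplied tuples $t_i,t_j$ have the same color, so $[t_i,t_j]_A\in R_0\cap R_1$, which is a contradiction. This proves (1). If $\mathsf{ACQ}_\tau$ is complete, then so is some $\mathsf{TW}_k$, and $\Gamma_\tau=\Gamma_*$. This proves (2).

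For (3), the proof of Lemma 8 shows that (T1) needs checking only for ternary relations. A nonempty relation with $m$ tuples belongs to $\Gamma_*$ iff it is preserved by all $m$-ary operations on $D$ that preserve the singletons and the relations of $B$ [17]. Hence, the tameness of $\Gamma_*$ is decidable, and its unary members are computable.

It remains to compute the unary members of $\Gamma_\alpha$. Regard selections as unary predicates. Start with the sets of facts of one predicate that match a pattern of equalities. Close this finite family under semijoins on arbitrary sets of pairs of positions. Semijoin expressions correspond to rooted join trees [24], so the unary members of $\Gamma_\alpha$ are $D$ and the unary projections of the sets obtained. □

Now we obtain the main theorem.

**Theorem 12** *Suppose that RP ≠ NP. For every database $B$ and every degree $\tau$, the following statements hold:*

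1. *$\mathsf{ACQ}_\tau[B]$ is pac-learnable iff $\mathsf{ACQ}_\tau$ is complete over $B$.*
2. *$\mathsf{ACQ}_\tau[B]$ is pac-learnable by some $\mathsf{TW}_k$ iff some $\mathsf{TW}_k$ is complete over $B$.*

*Both statements remain true if the targets are required to be constant-free.*

**PROOF.** Necessity follows from Theorems 9 and 11. For sufficiency, $\Gamma_\tau$ is tame by Theorem 11. The learner outputs $C_E$, where $E$ is the set of positive examples. By Lemma 10, this query is a permitted hypothesis, and its relation lies between $E$ and the target. Hence, it is consistent with the sample. By Theorem 6(1), $O((n\log(n+1)+\log(1/\delta))/\varepsilon)$ examples suffice. □

For two familiar kinds of databases, the criterion becomes explicit.

**Corollary 13** *Suppose that RP ≠ NP, and let $\tau$ be any degree.*

1. *If $d=2$, then $\mathsf{ACQ}_\tau[B]$ is pac-learnable iff every relation of $B$ is a conjunction of conditions $x=c$, $x=y$ and $x\ne y$.*
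2. *If $B$ is an undirected graph, possibly with loops, then $\mathsf{ACQ}_\tau[B]$ is pac-learnable iff every component is either a complete bipartite graph without loops or a complete graph with all loops.*

**PROOF.** (1) Conditions (T1) and (T2) force the stated form. Conversely, relations of this form are closed under conjunction and projection, and satisfy (T1)–(T3). Every subset of $D$ belongs to $\Gamma_\tau$, so Theorem 11(2) applies.

(2) By (T2) and symmetry, the vertices are partitioned into classes, with an involution $\pi$ on the classes, such that $e(a,b)$ holds iff $\pi$ maps the class of $a$ to the class of $b$. This is equivalent to the stated condition. Conversely, over such a graph, keep the selections of a query and a spanning tree of each component of its body. If a component has a closed walk of odd length, add $e(x,x)$ for one of its variables. The result is an equivalent Berge-acyclic query. □

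The graphs in (2) are exactly those on the tractable side of Dyer and Greenhill's dichotomy for counting homomorphisms [13].

**Remark 14** Suppose that hypotheses must also be constant-free, as in [19]. By Theorem 9, completeness is still necessary. It is sufficient if every singleton is definable by a constant-free $\tau$-acyclic query, for example if $B$ has a unary predicate for each constant, since selections can then be replaced. We have not determined whether it is sufficient for all other databases.

## 6 Degrees of Acyclicity and Efficient Learnability

Completeness passes from one degree to the next. By Theorem 12, so does pac-learnability. In this section, we show that none of these implications can be reversed.

**Theorem 15** *For each $\tau\in\{\gamma,\beta,\alpha\}$, there exists a database $B_\tau$ over which $\mathsf{ACQ}_\tau$ is pac-learnable, while the queries of the preceding degree are not pac-learnable unless RP = NP.*

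**PROOF.** Let $D$ consist of three disjoint copies $X,Y,Z$ of $\{1,2,3,4\}$, called *sorts*. Write $\bar a$ for the number underlying $a$, and let $\sigma$ exchange 3 and 4. Each database contains $e\subseteq X\times Y$, given by $\bar y=\bar x$, and $f\subseteq Y\times Z$, given by $\bar z=\bar y$. It also contains a relation $t\subseteq X\times Y\times Z$:

- In $B_\gamma$, the relation $t$ is given by $\bar y=\sigma(\bar x)$.
- In $B_\beta$, the relation $t$ is given by $\bar z=\sigma(\bar x)$.
- In $B_\alpha$, we take $t=X\times Y\times Z$ and add $g\subseteq X\times Z$, given by $\bar z=\sigma(\bar x)$.

It suffices to consider queries that use each variable in only one sort, since all others define the empty relation. Besides fixing sorts, each atom with a predicate of $B$ imposes at most one equation between two variables. Call this equation a *link*, of weight 1 if it involves $\sigma$ and of weight 0 otherwise. Call a cycle of links *odd* if its total weight is odd.

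If a component of links has no odd cycle, all its links follow from a spanning tree. Otherwise, they are equivalent to a spanning tree together with the condition $\bar v\in\{1,2\}$ for one variable $v$. Links and sorts belong to $\Gamma_{\rm Berge}$. Hence, a degree is complete if it defines $W=\{x\in X\mid\bar x\le2\}$. On the other hand, a unary query without odd cycles defines $\emptyset$, a singleton, a sort or $D$, and so does not define $W$.

The following $\tau$-acyclic queries define $W$ over $B_\tau$:

$$\begin{aligned}
\gamma:\quad&q(x)\leftarrow e(x,y),\,t(x,y,z),\\
\beta:\quad&q(x)\leftarrow e(x,y),\,f(y,z),\,t(x,y,z),\\
\alpha:\quad&q(x)\leftarrow e(x,y),\,f(y,z),\,g(x,z),\,t(x,y,z).
\end{aligned}$$

It remains to exclude odd cycles in the preceding degree. Note that distinct atoms with predicates of $B$ have distinct variable sets. Over $B_\gamma$, a cycle of links, including two parallel links, is therefore a Berge-cycle. Over $B_\alpha$, all links come from binary atoms, so a cycle of links is a $\beta$-cycle.

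Consider a $\gamma$-acyclic query over $B_\beta$. For each atom $t(x,y,z)$, one of the pairs $\{x,y\}$ and $\{y,z\}$ lies in no other atom, because otherwise three atoms would form a $\gamma$-cycle. In the graph of the query, give weight 1 to one such pair and to $\{x,z\}$, for every $t$-atom. Give weight 0 to all other edges. These weights agree with the weights of the links.

The graph of an acyclic query is chordal, and each of its triangles lies in one atom [3]. Thus every triangle has weight 2. In a chordal graph every cycle is a sum of triangles modulo 2, so there is no odd cycle. □

## 7 Subsumption and Pac-Learnability

Subsumption is NP-complete for conjunctive queries, and is solvable in polynomial time for acyclic ones [18]. Hirata [19] has concluded from his hardness results that efficient subsumption does not ensure efficient learning. Theorem 12 gives a stronger conclusion: imposing acyclicity never gains pac-learnability over a fixed database, and can destroy it.

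**Corollary 16** *Suppose that RP ≠ NP. If $\mathsf{ACQ}_\tau[B]$ is pac-learnable, then so is the class of all conjunctive queries over $B$. The converse fails for $B_\le$.*

**PROOF.** The first statement follows from completeness, since the running time of our learner does not depend on the size of the target. Over $B_\le$, every query is equivalent to a conjunction of atoms $le(x_i,x_j)$ and selections on distinct head variables. Such conjunctions are pac-learnable by Valiant's elimination algorithm [23]. By Example 4 and Theorem 9, the acyclic queries over $B_\le$ are not pac-learnable, even by hypotheses of any constant treewidth. □

## 8 Conclusion

In this paper, assuming RP ≠ NP, we have shown that acyclic conjunctive queries with selections are pac-learnable over a fixed database exactly when they express all conjunctive queries over it. We have given the corresponding criterion for hypotheses of bounded treewidth, and have separated all four degrees of acyclicity by pac-learnability.

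Besides the case in Remark 14, two questions remain open. Our reduction uses a Ramsey argument, and it would be interesting to extend it to hypotheses whose treewidth grows polynomially with the arity of the target. Furthermore, the reduction gives no way to answer membership queries, so the classification may change when they are allowed.
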